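# A SQUARE-ROOT THRESHOLD FOR TRUNCATION IN A-OPTIMAL SUBSAMPLING FOR FIXED-KNOT SPLINE SINGLE INDEX MODELS

Claude

*Autonomous unpublished manuscript*

A PREPRINT

## ABSTRACT

Motivated by the condition $n\pi_{\min}\ge l_0>0$ in the subsampling theory of Smithson, Li and Peng (2024), we determine how fast this floor on the sampling probabilities may vanish. We consider a correctly specified cubic spline single index model with fixed knots, a negligible penalty and a fixed number $p\ge3$ of bounded continuous covariates, under regularity conditions. For a subsample of size $r=o(n)$, a floor $l$ with $\sqrt r\,l\to\infty$ suffices for the linear expansion of the weighted estimator. If also $l\to0$, the truncated A-optimal distribution attains the optimal variance for the index. The order $r^{-1/2}$ is sharp. Suppose that the link is constant on a knot interval and that the covariates orthogonal to the index have conditional mean zero. A floor of order $r^{-1/2}$ then gives a non-normal limit. Without truncation, the exact A-optimal distribution for the index has error of order $\sqrt n/r$ whenever $\sqrt n\ll r\ll n$, so it converges more slowly than uniform subsampling. For the same models we prove a lower bound for every distribution with floor $l\gg1/r$ and mass $O(l)$ on the flat intervals. We also show that a block-diagonal approximation of the Hessian can produce an error of order at least $r^{-1/4}$ when the presample size is proportional to $r$.

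***Keywords*** A-optimality · Gaussian quadratic form · Inverse probability · Lower bound · Single index model · Truncation

## 1 Introduction

In a single index model (SIM), an observation carries information on the index only through the slope of the link. An optimal subsampling distribution for the index therefore tends to avoid regions where the link is flat. Inverse probability weighting gives those regions their full weight again, and the link is fitted there from very few points. This article shows that the resulting noise can dominate the error of the index estimator.

A-optimal subsampling was developed for logistic regression by Wang, Zhu and Ma (2018). Smithson, Li and Peng (2024), cited below as SLP, extended it to the penalized spline SIM of Yu and Ruppert (2002). They verified the conditions of their normality theorem when $n\pi_{\min}$ is bounded away from zero, and recommended truncating small probabilities. The same type of condition is used for general M-estimators by Wang, Zou and Wang (2022). Most recently, Wang, Jiang and Yu (2026) studied kernel-based subsampling in the SIM. Their theory also requires a fixed floor, and they point out that the ideal optimal distributions violate it. Protecting a sampling distribution by mixing goes back at least to Hesterberg (1995); see also Ma, Mahoney and Yu (2015). We know of no earlier result that identifies the smallest adequate floor in a SIM.

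Several related phenomena are known. Pázman and Pronzato (2006) showed that least squares estimators can behave irregularly along designs that approach a singular optimal design. Khan and Tamer (2010) showed that unbounded inverse weights can destroy the parametric rate through an infinite first-order variance. In our main example, by contrast, the first-order term has bounded summands and the smallest possible variance. The principle that a nuisance parameter should converge faster than the fourth root of the sample size is classical (Newey, 1994). Cattaneo, Jansson and Newey (2018) studied quadratic terms that become visible when there are many regressors. Here the dimension is fixed, and the quadratic term is made large by the optimal sampling distribution itself.

## 2 Overview of Truncated Subsampling in Single Index Models

Let $(x_i,y_i)$, $i=1,\dots,n$, be independent copies of $(x,y)$, where
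$$y=m_0(\beta_0^\top x)+\epsilon,\qquad m_0=\delta_0^\top B .$$
Here $B:\mathbb R\to\mathbb R^d$ is a basis of the twice continuously differentiable cubic splines with fixed knots. The knots divide $\mathbb R$ into open *knot intervals*. Such an interval is *flat* if $m_0$ is constant on it, and $\mathcal F$ denotes the union of the flat intervals.

As in SLP, write $\beta(\phi)=(1,\phi^\top)^\top/\sqrt{1+\|\phi\|^2}$, with Jacobian $J(\phi)$. Put $\theta=(\phi,\delta)$ and $f(x;\theta)=\delta^\top B(\beta(\phi)^\top x)$. At the true value $\theta_0$, set
$$u=\beta_0^\top x,\quad z=J(\phi_0)^\top x,\quad f'=\begin{pmatrix}m_0'(u)z\\ B(u)\end{pmatrix},\quad H=\mathrm E(f'f'^\top),\quad \psi=\epsilon\,\Lambda H^{-1}f',$$
where $\Lambda$ selects the $\phi$-coordinates. The blocks of $H$ are $H_{\phi\phi}$, $H_{\phi\delta}$ and $H_{\delta\delta}$.

Given the data, draw $i_1,\dots,i_r$ independently from a distribution $\pi=(\pi_i)$, and let $\rho_i=n\pi_i$. For an array $h=(h_i)$, define
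$$P_nh=\frac1n\sum_{i=1}^nh_i,\qquad P^*h=\frac1r\sum_{j=1}^r\frac{h_{i_j}}{\rho_{i_j}},\qquad G^*h=P^*h-P_nh .$$
The full data estimator $\hat\theta$ is any global minimizer over a set $\Theta$ of
$$Q_n(\theta)=\tfrac12P_n\{y-f(x;\theta)\}^2+\tfrac12\lambda\,\delta^\top\mathbb D\delta,$$
where $\mathbb D$ is fixed and positive semidefinite. The weighted subsampling estimator $\hat\theta^*$ minimizes the objective $Q^*$ obtained by replacing $P_n$ with $P^*$. Write
$$\Delta=\hat\theta^*-\hat\theta=(\Delta_\phi,\Delta_\delta).$$
Since $J$ has full column rank, all rates for $\Delta_\phi$ also apply to $\beta(\hat\phi^*)-\beta(\hat\phi)$.

A hat denotes evaluation at $\hat\theta$. Thus $\hat u=\beta(\hat\phi)^\top x$, $\hat z=J(\hat\phi)^\top x$, $\hat B=B(\hat u)$, $\hat m'=\hat\delta^\top B'(\hat u)$ and $\hat e=y-f(x;\hat\theta)$. Let $\hat H$ be the Hessian of $Q_n$ at $\hat\theta$, and let $\hat\psi=\hat e\,\Lambda\hat H^{-1}\hat f'$.

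The first-order approximation to $\Delta_\phi$ is $G^*\hat\psi$. Up to a term free of $\pi$, the trace of the conditional covariance of $\sqrt r\,G^*\hat\psi$ is the *nominal variance*
$$v_n(\pi)=P_n(\|\hat\psi\|^2/\rho).$$
It is minimized by $\hat\pi_i\propto\|\hat\psi_i\|$. This is the A-optimal distribution for the index, the first distribution in (4.6) of SLP.

The mechanism behind our results is as follows. If the flat region has sampling mass $\tau$, the fitted link has noise of order $(r\tau)^{-1/2}$ there. The estimating equation for the index multiplies the residual by the fitted slope. It therefore acquires a term of order $(r\tau)^{-1}$, which the nominal variance does not record.

Section 3 gives upper and lower bounds for general sampling distributions. Section 4 treats the A-optimal distributions and their implementation. Section 5 contains the proofs.

## 3 The Subsampling Estimator under a Vanishing Floor

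In this section, we bound the error of the linear approximation and show that the bound cannot be improved.

### 3.1 The Linear Expansion

Probability statements refer to the joint law of the data and the subsample. The following assumptions are in force throughout.

**A1** The dimensions $p\ge3$ and $d$ are fixed. The vector $x$ is bounded and has a bounded density. The error $\epsilon$ is independent of $x$ and sub-Gaussian, with mean zero, variance $\sigma^2$ and a bounded density.

**A2** The index $u$ falls in every knot interval with positive probability, and $H$ is positive definite. The set $\Theta$ is compact and convex, with $\theta_0$ in its interior. No other $\theta\in\Theta$ satisfies $f(x;\theta)=f(x;\theta_0)$ almost surely.

**A3** As $n\to\infty$, we have $r\to\infty$, $r/n\to0$ and $\sqrt n\,\lambda\to0$.

**Theorem 1** *(Expansion) Assume (A1)–(A3). Let $\pi$ be any function of the data such that $n\pi_{\min}\ge l$ with probability tending to one, where $l=l_n$ is nonrandom and $rl\to\infty$. Then*
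$$\Delta=\hat H^{-1}G^*(\hat e\hat f')+O_P\Big(\frac1{rl}\Big).$$
*In particular, the remainder is $o_P(r^{-1/2})$ if $\sqrt r\,l\to\infty$.*

For uniform sampling, $l=1$ and $\Delta=O_P(r^{-1/2})$.

### 3.2 A Lower Bound

We use one further assumption.

**A4** There is a flat knot interval, and $\mathrm E(z\mid u)=0$.

The second requirement holds for every spherically symmetric $x$, and it implies $H_{\phi\delta}=0$.

**Example 1** Let $x$ be uniform on the unit ball, let $\epsilon$ be standard normal, and take
$$B(u)=(1,u,u^2,u^3,u_+^3)^\top,\qquad m_0(u)=u_+^3 .$$
The coordinates of $f'$ are linearly independent on the ball, so $H$ is positive definite. If $f(\cdot;\theta)=f(\cdot;\theta_0)$ on the ball, comparison of the gradients in $x$ gives $\beta=\beta_0$, and then $\delta=\delta_0$. Hence (A1), (A2) and (A4) hold for any compact convex neighborhood $\Theta$ of $\theta_0$, with $\mathcal F=(-\infty,0)$.

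Write $\pi(\mathcal F)=\sum_{i:u_i\in\mathcal F}\pi_i$. The notation $X_n\gtrsim_P b_n$ means
$$\lim_{\eta\downarrow0}\limsup_{n\to\infty}\Pr(X_n\le\eta b_n)=0 .$$

**Theorem 2** *(Lower bound) Assume (A1)–(A4). Let $\pi$ and $l$ be as in Theorem 1, and suppose that $\pi(\mathcal F)=O_P(l)$. Then*
$$\|\Delta_\phi\|\gtrsim_P\frac1{rl}.$$

**Remark 1** Near-optimality forces the condition on $\pi(\mathcal F)$. Under (A4), $\psi=0$ on $\mathcal F$, so $P_n(1_{\mathcal F}\|\hat\psi\|)=O_P(n^{-1/2})$. The Cauchy–Schwarz inequality then gives
$$v_n(\pi)\ge\frac{\{P_n(1_{\mathcal F^c}\|\hat\psi\|)\}^2}{1-\pi(\mathcal F)}=\frac{1-O_P(n^{-1/2})}{1-\pi(\mathcal F)}\,v_n(\hat\pi).$$
Thus a fixed floor cannot attain the optimal nominal variance. Moreover, if $l\ge n^{-1/2}$ and $rl\to\infty$, Theorem 2 covers every $\pi$ with floor $l$ and $v_n(\pi)\le\{1+O_P(l)\}v_n(\hat\pi)$. The mixture $(1-l)\hat\pi_i+l/n$ is one example. When $\sqrt r\,l\to0$, all these distributions lose the root-$r$ rate.

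## 4 The A-optimal Distributions, Presampling and Truncation

In this section, we find the limit laws under A-optimal sampling and examine the block-diagonal approximation.

A check denotes a quantity computed like its hatted version, but from a presample consisting of the first $N$ observations. Thus $\check\psi=\check e\,\Lambda\check H^{-1}\check f'$. The subsample is still drawn from all $n$ observations. For a nonrandom truncation level $l=l_n\ge0$, consider
$$\pi_i\propto\max(s_i,l),\qquad s_i=\|\check\psi_i\|,\qquad l\to0,\qquad \sqrt r\le N\le n. \tag{4.1}$$
The choice $N=n$, $l=0$ gives exactly $\hat\pi$. Put
$$\mu=\mathrm E\|\psi\|,\qquad V=\mu\,\mathrm E(\psi\psi^\top/\|\psi\|),$$
with $0/0=0$. Then $\operatorname{Tr}V=\mu^2$ is the limit of the minimal nominal variance.

### 4.1 Attainment of the Optimal Variance

**Theorem 3** *(Asymptotic normality) Assume (A1)–(A3) and (4.1). Suppose that no knot interval is flat, or that $\sqrt r\,l\to\infty$. Then $\sqrt r\,\Delta_\phi\Rightarrow \mathcal N(0,V)$.*

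Thus, in this setting, neither small residuals nor isolated zeros of $m_0'$ make truncation necessary.

### 4.2 The Limit Law for a Link with a Flat Interval

The presample's own error acts as a floor, and the effective level is
$$\tau=l+N^{-1/2}.$$
Assume (A4) and suppose that $l/\tau\to\alpha\in[0,1]$. The proof of Theorem 4 shows that $\sqrt N(\check\delta-\delta_0,\check H_{\phi\delta})$ converges to a centered Gaussian pair $(\zeta,\Xi)$. Take this pair independent of $(x,\epsilon)$, and define
$$\Gamma=H_{\phi\phi}^{-1}\{z\,\zeta^\top B'(u)-\Xi H_{\delta\delta}^{-1}B(u)\},\qquad k=k(u,z)=(B(u),\,zB'(u)^\top).$$
Regarding $k$ as a vector, put
$$\Omega=\mu\,\mathrm E\left[\frac{1_{\mathcal F}(u)\,\epsilon^2\,kk^\top}{\max\{(1-\alpha)|\epsilon|\,\|\Gamma\|,\ \alpha\}}\ \middle|\ \zeta,\Xi\right]. \tag{4.2}$$
Given $\Omega$, let the vector–matrix pair $(\xi,W)$ be centered normal with covariance $\Omega$. Let
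$$U=H_{\phi\phi}^{-1}WH_{\delta\delta}^{-1}\xi,$$
and let $Z\sim\mathcal N(0,V)$ be independent of $U$.

**Theorem 4** *(The threshold) Assume (A1)–(A4) and (4.1), with $r\tau\to\infty$ and $l/\tau\to\alpha$. Then $\Omega$ is finite almost surely, $c^\top U$ has no atoms for any $c\ne0$, and the following hold.*

1. *If $\sqrt r\,\tau\to\infty$, then $\sqrt r\,\Delta_\phi\Rightarrow Z$.*
2. *If $\sqrt r\,\tau\to t\in(0,\infty)$, then $\sqrt r\,\Delta_\phi\Rightarrow Z+U/t$, and this limit is not normal.*
3. *If $\sqrt r\,\tau\to0$, then $r\tau\,\Delta_\phi\Rightarrow U$.*

With $N=n$ and $l=t/\sqrt r$, case 2 shows that no constant multiple of $r^{-1/2}$ is an adequate floor. With $l=0$, Theorems 3 and 4 give the following dichotomy.

**Corollary 1** *Assume (A1)–(A3), $\mathrm E(z\mid u)=0$ and $r/\sqrt n\to\infty$. Sample from the exact A-optimal distribution $\hat\pi$. If no knot interval is flat, then $\sqrt r\,\Delta_\phi\Rightarrow\mathcal N(0,V)$. Otherwise,*
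$$\frac r{\sqrt n}\,\Delta_\phi\Rightarrow U,\qquad U\ne0\ \text{almost surely}.$$

**Remark 2** In the second case, $r$ A-optimal draws give the order of accuracy of only $r^2/n$ uniform draws. This does not contradict Theorem 1 of SLP, whose condition (A2) fails here. It shows that minimizing the variance formula of that theorem can take the distribution outside the range where the formula is valid.

**Remark 3** A more accurate presample can be harmful. Assume (A4), $l=0$ and $\sqrt r\le N\le n$, with $N=o(r^2)$. Applying Theorem 4 along subsequences shows that the optimal normal limit holds if and only if $N=o(r)$.

### 4.3 The Block-Diagonal Approximation

The Scoring Algorithm of SLP discards the off-diagonal block of the Hessian; see their (4.8). Its scores are
$$s_i=|\check e_i|\,\|\check H_{\phi\phi}^{-1}\check m_i'\check z_i\|. \tag{4.3}$$

**Theorem 5** *Assume (A1)–(A3) and $\Pr(u\in\mathcal F,\ \psi\ne0)>0$. Use (4.1) with the scores (4.3), and suppose that $r\tau\to\infty$. Then*
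$$\|\Delta_\phi\|\gtrsim_P(r\tau)^{-1/2}.$$
*The same statement holds with $\tau=N^{-1/2}$ if $l$ is an empirical quantile of the scores, of fixed order less than $\Pr(u\in\mathcal F)$.*

Under these conditions the root-$r$ rate is lost however slowly $l$ tends to zero. If $N\asymp r$, the error is of order at least $r^{-1/4}$, both without truncation and with the stated quantile truncation.

**Example 2** In Example 1, move the center of the ball to a point $x_0\ne0$ orthogonal to $\beta_0$. Then $\mathrm E(z\mid u)=J(\phi_0)^\top x_0\ne0$. By block inversion, on $\mathcal F$ the vector $\psi$ is a fixed nonzero vector times $\epsilon g(u)$, where $g$ is the $L^2$ projection of $m_0'(u)=3u_+^2$ on the spline space.

If $g$ vanished on $\mathcal F$, it would equal $cu_+^3$ for some $c$. The residual $u_+^2(3-cu)$ would then be orthogonal to the spline $3-cu$, which is impossible. Hence Theorem 5 applies. Since $\Pr(u\in\mathcal F)=1/2$, it includes truncation at the lower quartile, the largest proportion reported by SLP.

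**Remark 4** For flat links, the range where $r\tau$ stays bounded is not covered. We also make no claim about growing dimension, estimated knots or a non-negligible penalty.

## 5 Lemmas and Proofs

Constants are denoted by $C$. The letter $K$ denotes a positive $O_P(1)$ function of the data that does not vary with the point $(x,y)$. Both may change from line to line, and inequalities are asserted with probability tending to one.

Put $L=1+|\epsilon|$, so that $\max_iL_i\le\log n$. Call an array $h$ *admissible* if it is determined by the data and $\|h\|\le KL^2$.

The squared residual and its first two derivatives are Lipschitz on $\Theta$, with constant $CL$. Standard M-estimation theory (van der Vaart, 1998, Chapter 5) gives
$$\check\theta-\theta_0=H^{-1}P_N(\epsilon f')+o_P(N^{-1/2}),\qquad \check H-H=O_P(N^{-1/2}). \tag{5.1}$$
The penalty is negligible by (A3). In particular, $\check e,\check u,\check z,\check B,\check B',\check m'$ and $\check\psi$ differ from their true values by at most $KN^{-1/2}L$. The same holds for hatted quantities, with $n$ in place of $N$.

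Let $\mathrm E^*$ denote expectation given the data, and let $\mathcal D$ be any data-dependent set containing $\{\rho=0\}$. Bounding the first moment on $\mathcal D$ and the variance on its complement gives
$$\mathrm E^*\|G^*h\|\le2P_n(\|h\|1_{\mathcal D})+\{r^{-1}P_n(\|h\|^2\rho^{-1}1_{\mathcal D^c})\}^{1/2}. \tag{5.2}$$

### 5.1 Proofs of Theorems 1 and 2

**Lemma 1** *Suppose that $G^*h=o_P(1)$ for every admissible $h$. Put $S=G^*(\hat e\hat f')$ and $T=G^*(\hat f'\hat f'^\top-\hat e\hat f'')$, where $f''$ is the Hessian of $f$ in $\theta$. Then*
$$\Delta=\hat H^{-1}S+O_P\{\|S\|(\|S\|+\|T\|)\}. \tag{5.3}$$
*Suppose also that $\mathrm E(z\mid u)=0$ and $S=O_P(\nu)$, where $\sqrt n\,\nu\to\infty$. Then*
$$\begin{aligned}
\Delta_\delta&=H_{\delta\delta}^{-1}G^*(\hat e\hat B)+o_P(\nu),\\
\{H_{\phi\phi}+o_P(1)\}\Delta_\phi&=G^*(\hat e\hat m'\hat z)+G^*(\hat e\hat z\hat B'^\top-\hat m'\hat z\hat B^\top)\Delta_\delta+o_P(\nu^2).
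\end{aligned} \tag{5.4}$$

**Proof.** The objective $Q^*$ converges pointwise to the population risk, and its Lipschitz constant is $O_P(1)$. The convergence is therefore uniform, and (A2) implies that $\hat\theta^*$ is consistent. The Hessian of $Q^*$ also has an $O_P(1)$ Lipschitz constant. Both estimators are interior points, so
$$0=-S+(\hat H+T)\Delta+O_P(\|\Delta\|^2).$$
Since $T$ and $\Delta$ are $o_P(1)$, we obtain $\Delta=O_P(\|S\|)$, and then (5.3). The first line of (5.4) follows because $H$ is block diagonal.

Let $R=-\partial Q^*/\partial\phi$. As $R(\hat\theta^*)=0$, we have $R(\hat\phi,\hat\delta^*)=\{H_{\phi\phi}+o_P(1)\}\Delta_\phi$. On the other hand,
$$R(\hat\phi,\hat\delta^*)=P^*\{(\hat e-\hat B^\top\Delta_\delta)(\hat m'+\hat B'^\top\Delta_\delta)\hat z\}.$$
Expand the product. The penalty does not involve $\phi$, so $P_n(\hat e\hat m'\hat z)=0$. Next,
$$P_n(\hat e\hat z\hat B'^\top-\hat m'\hat z\hat B^\top)=-\hat H_{\phi\delta}=O_P(n^{-1/2})=o_P(\nu).$$
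Finally, $P^*(\hat z\hat B_j\hat B'_{j'})\to\mathrm E(zB_jB'_{j'})=0$ in probability. The term quadratic in $\Delta_\delta$ is thus $o_P(\nu^2)$. □

**Proof of Theorem 1.** By (5.2) with $\mathcal D=\emptyset$, every admissible $h$ satisfies $G^*h=O_P\{(rl)^{-1/2}\}$. Apply (5.3). □

Let $\mathcal S$ be the span of $\{k(u,z):u\in\mathcal F,\ z\in\mathbb R^{p-1}\}$, and put $q_c(\xi,W)=c^\top WH_{\delta\delta}^{-1}\xi$.

**Lemma 2** *Suppose that $\mathcal F\ne\emptyset$. Every nonzero $w\in\mathcal S$ satisfies $\Pr(u\in\mathcal F,\ w^\top k\ne0)>0$. For $c\ne0$, the form $q_c$ is not identically zero on $\mathcal S$. If $X$ is normal with support $\mathcal S$, then $q_c(X+b)$ has no atoms, for every $b$.*

**Proof.** On each flat interval, $w^\top k$ is a polynomial in $(u,z)$. If it vanishes almost surely there, it vanishes identically, because $(u,z)$ has a density. If this happens on every flat interval, then $w\perp\mathcal S$.

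Fix $u\in\mathcal F$. Setting $z=0$ and differentiating in $u$ shows that $(B'(u),0)\in\mathcal S$. Also $(0,cB'(u)^\top)=k(u,c)-k(u,0)\in\mathcal S$. At the sum of these two points, $q_c$ equals $\|c\|^2B'(u)^\top H_{\delta\delta}^{-1}B'(u)$. This is positive, since the spline space contains the linear functions. The last assertion holds because the level sets of a nonconstant polynomial are Lebesgue null. □

**Proof of Theorem 2.** Put $\nu=(rl)^{-1/2}$. Every admissible $h$ satisfies $G^*h=O_P(\nu)$. Replacing hatted quantities by true values inside $G^*$ therefore costs $O_P(n^{-1/2}\nu)=o_P(\nu^2)$. By (5.4),
$$\{H_{\phi\phi}+o_P(1)\}\Delta_\phi=G^*(\epsilon m_0'z)+G^*(\epsilon zB'^\top-m_0'zB^\top)H_{\delta\delta}^{-1}G^*(\epsilon B)+o_P(\nu^2). \tag{5.5}$$

Condition on the data, on which draws fall in $\mathcal F$, and on the values of all other draws. The $r_{\mathcal F}$ draws in $\mathcal F$ are then independent, with probabilities $\pi_i/\pi(\mathcal F)$. Since $r\pi(\mathcal F)\ge rlP_n1_{\mathcal F}\to\infty$, we have $r_{\mathcal F}/\{r\pi(\mathcal F)\}\to1$ in probability.

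Let $X$ be $\nu^{-1}P^*(1_{\mathcal F}\epsilon k)$ minus its conditional mean. It takes values in $\mathcal S$ and has conditional covariance
$$\frac{r_{\mathcal F}}{r\pi(\mathcal F)}\Big[lP_n(1_{\mathcal F}\epsilon^2kk^\top/\rho)-\frac l{\pi(\mathcal F)}\{P_n(1_{\mathcal F}\epsilon k)\}^{\otimes2}\Big].$$
The first term in brackets is $O_P(1)$ and the second is $O_P(1/n)$. By the Cauchy–Schwarz inequality and Lemma 2, uniformly over unit vectors $w\in\mathcal S$,
$$lP_n\{1_{\mathcal F}(\epsilon w^\top k)^2/\rho\}\ge\frac l{\pi(\mathcal F)}\{P_n(1_{\mathcal F}|\epsilon w^\top k|)\}^2\ge1/K .$$
The third absolute moments of the summands of $X$ add up to $O_P(\nu)$.

Because $m_0'=0$ on $\mathcal F$, the first coordinate of the right side of (5.5) has the form
$$\nu^2\{q_c(X+b_n)+c_n+o_P(1)\},\qquad c=(1,0,\dots,0)^\top .$$
Here $b_n$ and $c_n$ are fixed by the conditioning. Moreover, $b_n=O_P(1)$, since both $X$ and $X+b_n$ are $O_P(1)$.

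Outside an event of arbitrarily small probability, all these bounds hold with nonrandom constants. Take any sequence of conditioning values that obeys them. Lyapunov's theorem gives a subsequence along which $q_c(X+b_n)$ converges in law, and the limit has no atoms by Lemma 2. Along that subsequence, the probabilities of intervals with lengths tending to zero vanish uniformly in their locations. It follows that $|q_c(X+b_n)+c_n|\gtrsim_P1$, which proves the theorem. □

### 5.2 Bounds for the Weights and Proof of Theorem 3

Let $Ph$ denote the integral of $h$ under the law of $(x,y)$, with all estimated parameters held fixed.

**Lemma 3** *Let $h\ge0$ be semialgebraic jointly in $(x,y)$ and a finite-dimensional parameter. With probability tending to one, for all parameter values,*
$$P_nh\le2Ph+C\,(\max_ih_i)\,n^{-1}\log n .$$
*For a uniformly bounded semialgebraic family, $\sup|P_nh-Ph|=o_P(1)$.*

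**Proof.** The sets $\{h>t\}$ form a Vapnik–Chervonenkis class (Stengle and Yukich, 1989). For such a class, the relative deviation inequality states that, with probability tending to one,
$$P_nA-PA\le C(P_nA\cdot n^{-1}\log n)^{1/2}$$
for all its members $A$ (Boucheron, Bousquet and Lugosi, 2005, Theorem 5.1). Hence $P_nA\le2PA+Cn^{-1}\log n$. Integrate over $0<t<\max_ih_i$. The second assertion follows in the same way from the uniform law of large numbers for the class. □

Every function to which we apply Lemma 3 is built from splines, algebraic operations and inequalities. Estimated quantities and cutoffs serve as its parameters.

By block inversion, both scores (4.1) and (4.3) have the form
$$s=|\check e|\,a,\qquad a=\|\check A\{\check m'\check z-\check CB(\check u)\}\|,$$
where $\check A$ converges in probability to a nonsingular matrix. Here $\check C=\check H_{\phi\delta}\check H_{\delta\delta}^{-1}$ for (4.1), and $\check C=0$ for (4.3). Also $\rho=\max(s,l)/\bar s$, where $\bar s=P_n\max(s,l)$ has a positive limit. For (4.1) that limit is $\mu$.

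Put $Y=1+|\check m'|/a$. Let $\mathcal I$ be a compact interval containing every possible index value. Under $P$, the pair $(\check u,\check z)$ is bounded and has a bounded density, uniformly over $\Theta$. Where $\check m'\ne0$,
$$Y\le1+K\|\check z-\check CB(\check u)/\check m'\|^{-1}.$$
The function $\|z\|^{-3/2}$ is locally integrable in dimension $p-1\ge2$. Thus, for every $\varphi\ge0$,
$$P\{\varphi(\check u)Y^{3/2}\}\le K\int_{\mathcal I}\varphi . \tag{5.6}$$

For fixed $x$, the residual $\check e$ is a bounded shift of $\epsilon$. By (A1), for $0<t<1/2$,
$$\mathrm E_\epsilon(L^4|\check e|^{-2/5})\le C,\qquad \mathrm E_\epsilon(L^2;|\check e|\le t)\le Ct,\qquad \mathrm E_\epsilon(L^4/|\check e|;|\check e|>t)\le C\log(1/t). \tag{5.7}$$

**Lemma 4** *Use either score, and consider one of the following cases:*

- *(a) $l\to0$, no knot interval is flat, and $\tau$ is replaced by $1$;*
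- *(b) $l\to0$ and $\tau=l+N^{-1/2}$;*
- *(c) $l$ depends on the data, $l=O_P(N^{-1/2})$, and $\tau=N^{-1/2}$.*

*Put $v=\max(s,l)/\tau$. Then $P(L^4v^{-2/5})\le K$. If $r\tau\to\infty$, every admissible $h$ satisfies $G^*h=O_P\{(r\tau)^{-2/7}\}$.*

**Proof.** On each knot interval, $\check\delta^\top B'$ is a polynomial of degree at most two. Its largest coefficient has modulus at least $\tau_0/K$, where $\tau_0=1$ in case (a) and $\tau_0=N^{-1/2}$ otherwise. For a non-flat interval this follows from consistency. For a flat interval it follows from the nondegenerate normal limit in (5.1).

If a polynomial $q$ of degree at most two has largest coefficient of modulus one, Remez's inequality bounds the length of $\{|q|\le t\}\cap\mathcal I$ by $C\sqrt t$. Hence $\int_{\mathcal I}|q|^{-2/5}\le C$. Since $1/a\le Y/|\check m'|$, (5.6) and (5.7) yield $P\{L^4(\tau_0/s)^{2/5}\}\le K$. The first assertion follows from $1/v\le1+\tau_0/s$.

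Take $t=(r\tau)^{-5/7}$ and $\mathcal D=\{v\le t\}$. Then
$$P(L^21_{\mathcal D})\le Kt^{2/5},\qquad P(L^4v^{-1}1_{\mathcal D^c})\le Kt^{-3/5}.$$
Lemma 3 gives the same bounds under $P_n$, because $n^{-1}\log^5n=o(t^{2/5})$. Both terms in (5.2) are therefore $O_P\{(r\tau)^{-2/7}\}$. □

**Proof of Theorem 3.** Every admissible $h$ satisfies $G^*h=o_P(r^{-1/4})$. This follows from Lemma 4(a) if no interval is flat, and from (5.2) if $\sqrt r\,l\to\infty$. Also $\|\hat\psi-\check\psi\|\le KN^{-1/2}L\le Kr^{-1/4}L$. By (5.3),
$$\Delta_\phi=G^*\check\psi+o_P(r^{-1/2}).$$

The summands $\check\psi/\rho$ are bounded by $\bar s$, and their conditional mean $P_n\check\psi$ tends to zero. Their conditional second moment is
$$\bar s\,P_n\{\check\psi\check\psi^\top/\max(\|\check\psi\|,l)\}.$$
This converges to $V$, since $w\mapsto ww^\top/\|w\|$ is Lipschitz and truncation changes its value by at most $l$. The central limit theorem gives $\sqrt r\,G^*\check\psi\Rightarrow\mathcal N(0,V)$. This last calculation uses only (A1)–(A3) and (4.1). □

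### 5.3 Proof of Theorem 4

Put $\nu=(r\tau)^{-1/2}$. Lemma 4(b) verifies the first hypothesis of Lemma 1.

*Step 1. The floor supplied by the presample.* We have
$$\check H_{\phi\delta}=P_N(\check m'\check z\check B^\top-\check e\check z\check B'^\top).$$
The summand is continuously differentiable in the parameter, with derivative bounded by $CL$. A Taylor expansion and (5.1) give, for a fixed linear map $\mathcal M$,
$$\check H_{\phi\delta}=P_N\{m_0'zB^\top-\epsilon zB'^\top+\epsilon\mathcal M(f')\}+o_P(N^{-1/2}).$$
The summands are centered by (A4). Hence $\sqrt N(\check\theta-\theta_0,\check H_{\phi\delta})$ has a centered Gaussian limit, which defines $(\zeta,\Xi)$.

Let $w\in\mathbb R^d$ be nonzero, and put $g=w^\top B$. The covariance of $\Xi w$ is that of
$$m_0'gz-\epsilon\{g'z-\mathcal M(f')w\}.$$
The two terms are uncorrelated. On $\mathcal F$, the vector $f'$ is a function of $u$ alone. Using $\mathrm E(z\mid u)=0$, we obtain
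$$\operatorname{Cov}(\Xi w)\succeq\mathrm E\{(m_0'^2g^2+\sigma^21_{\mathcal F}g'^2)zz^\top\}.$$
If this matrix were singular, $g$ would vanish on every non-flat interval and $g'$ on every flat interval. A non-flat interval exists because $H$ is positive definite. Continuity would force $g\equiv0$, a contradiction.

Since $B(u)\ne0$, the Gaussian curve $\gamma(u)=\Xi H_{\delta\delta}^{-1}B(u)$ therefore has densities bounded uniformly in $u\in\mathcal I$. Suppose that it has a zero and Lipschitz constant at most $M$. Then $\|\gamma\|\le Mt$ at some point of a grid of mesh $t$. This event has probability $O\{t^{-1}(Mt)^{p-1}\}$, which tends to zero with $t$. Thus $\gamma$ almost surely has no zero on $\mathcal I$, and
$$\inf_{u\in\mathcal I}\|\check CB(u)\|\ge N^{-1/2}/K .$$

Since $\|\check CB(\check u)\|\le K(a+|\check m'|)$, it follows that $N^{-1/2}/a\le KY$. Consequently,
$$\tau/\rho\le K(1+Y/|\check e|),\qquad |\check m'|/\rho\le KY/|\check e|. \tag{5.8}$$

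*Step 2. The second-order expansion.* Let
$$\mathcal D=\{|\check e|\le r^{-0.55}\}\cup\{Y\ge r^{0.4}\}.$$
By (5.6), (5.7) and Lemma 3,
$$\begin{gathered}
P_n(L^21_{\mathcal D})=o_P(r^{-1/2}),\qquad P_n(L^4Y|\check e|^{-1}1_{\mathcal D^c})=O_P(\log r),\\
P_n(L^4Y^{3/2}1_{\mathcal D^c})=O_P(1).
\end{gathered} \tag{5.9}$$
The error term from Lemma 3 is $O(n^{-1}\log^3n)$ in the first bound. In the other two it is $O(r^{0.95}n^{-1}\log^5n)=o(1)$.

Combining (5.2), (5.8) and (5.9), we find for admissible $h$ that
$$G^*h=O_P(\nu\sqrt{\log r}),\qquad G^*(\check m'h)=O_P(\sqrt{r^{-1}\log r}).$$
For bounded $h$, the same bounds give $G^*(\check eh)=O_P(\nu)$.

Since $N\tau\ge\sqrt N\ge r^{1/4}$, we have $N^{-1/2}G^*h=o_P(r^{-1/2})$. Hatted, checked and true quantities may therefore be interchanged inside $G^*$ at a cost of $o_P(r^{-1/2})$. In particular, $S=O_P(\nu)$, and
$$G^*(\hat m'\hat z\hat B^\top)\Delta_\delta=o_P(r^{-1/4}\nu)=o_P(r^{-1/2}+\nu^2).$$

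Define $Z_n=\sqrt r\,G^*\check\psi$ and $(\xi_n,W_n)=\nu^{-1}G^*(\check ek1_{\mathcal D^c})$. Both are $O_P(1)$. The omitted term $G^*(\check ek1_{\mathcal D})$ is $o_P(r^{-1/2})$ by (5.9). Equation (5.4) becomes
$$\Delta_\phi=\frac{Z_n}{\sqrt r}+\frac1{r\tau}H_{\phi\phi}^{-1}W_nH_{\delta\delta}^{-1}\xi_n+o_P\Big(\frac1{\sqrt r}+\frac1{r\tau}\Big). \tag{5.10}$$

*Step 3. The conditional covariances.* The conditional covariance of $Z_n$ tends to $V$, as in the proof of Theorem 3. Its covariance with $(\xi_n,W_n)$ is $O_P(\sqrt\tau)$, because $\|\check\psi\|/\rho\le\bar s$. The conditional covariance of $(\xi_n,W_n)$ is
$$\Omega_n=\bar s\,P_n(\chi kk^\top1_{\mathcal D^c})+O_P(\tau),\qquad \chi=\frac{\check e^2}{\max\{(1-l/\tau)|\check e|\sqrt N\,a,\ l/\tau\}} .$$

Consider any nonrandom sequence of parameter values along which $\check H\to H$ and $\sqrt N(\check\theta-\theta_0,\check H_{\phi\delta})$ converges. Outside $\mathcal F$, we have $s\to\|\psi\|>0$ almost everywhere, so $\chi=\tau\check e^2/\max(s,l)\to0$. For $u\in\mathcal F$, eventually $\check m'=(\check\delta-\delta_0)^\top B'(\check u)$, so $\sqrt N\,a\to\|\Gamma\|$.

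Fix $M$. Bounded convergence, the extended continuous mapping theorem and Lemma 3 show that
$$\bar s\,P_n\{(\chi\wedge M)kk^\top1_{\mathcal D^c}\}\Rightarrow\Omega^{(M)}.$$
Here $\Omega^{(M)}$ is (4.2) with the scalar coefficient of $kk^\top$ inside the expectation capped at $M$. We have also used $P_n1_{\mathcal D}=o_P(1)$.

By (5.8), $\chi\le KL^2Y$. Thus $P_n(\chi^{3/2}1_{\mathcal D^c})\le K$ by (5.9). The sequence $\Omega_n$ is therefore tight, and capping changes it by at most $KM^{-1/2}$. Letting $M\to\infty$ shows that the increasing limit $\Omega$ is finite almost surely, and that $\Omega_n\Rightarrow\Omega$.

*Step 4. The limit.* Given the data, the moments of order $5/2$ of the summands of $(\xi_n,W_n)$ add up to at most
$$C(r\tau)^{-1/4}P_n\{|\check e|(\tau|\check e|/\rho)^{3/2}1_{\mathcal D^c}\}=o_P(1),$$
by (5.8) and (5.9). The summands of $Z_n$ are bounded by $2\bar s/\sqrt r$. Hence the conditional characteristic function of $(Z_n,\xi_n,W_n)$ differs by $o_P(1)$ from that of the centered normal law with the same covariance. Taking expectations gives
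$$(Z_n,\xi_n,W_n)\Rightarrow(Z,\xi,W).$$
The three limits now follow from (5.10).

The scalar coefficient in (4.2) is positive almost everywhere on $\mathcal F$. By Lemma 2, $\Omega$ has range $\mathcal S$, and $c^\top U$ has no atoms for $c\ne0$.

Finally, given $\Omega$, the variable $c^\top U$ is a nonzero quadratic form in a Gaussian vector. Therefore $\mathrm E\exp\{\eta(c^\top U)^2\}=\infty$ for every $\eta>0$. If $Z+U/t$ were normal, $c^\top U/t$ would be a difference of two normal variables and hence sub-Gaussian. This is a contradiction. □

### 5.4 Proof of Theorem 5

First consider quantile truncation. Choose a compact subset of $\mathcal F$ and a bound on $|\epsilon|$ that together define an event of probability greater than the order of the quantile. On this event, the scores (4.3) are at most $KN^{-1/2}$. Hence $l=O_P(N^{-1/2})$, and Lemma 4(c) applies. For nonrandom $l$, Lemma 4(b) applies.

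Put $\nu=(r\tau)^{-1/2}$. In both cases, (5.3) gives
$$\Delta_\phi=G^*\hat\psi+O_P\{(r\tau)^{-4/7}\}=G^*\hat\psi+o_P(\nu). \tag{5.11}$$

Choose a coordinate $j$, a compact interval $\mathcal I_0\subset\mathcal F$ and $c_0>0$ such that the event
$$\{u\in\mathcal I_0,\ |\psi_j|\ge2c_0,\ |\epsilon|\le1/c_0\}$$
has positive probability. For observations in this event, $c_0\le|\hat\psi_j|\le K$ and $\rho\le K\tau$. By Lemmas 3 and 4, the fraction of observations with $v\le(r\tau)^{-1/4}$ tends to zero. Removing them leaves a set $\mathcal A$ with $P_n1_{\mathcal A}\ge1/K$.

Let $X_1,\dots,X_r$ be the sampled values of $\hat\psi_j/(r\rho)$. If the first draw lies in $\mathcal A$, then
$$(Kr\tau)^{-1}\le|X_1|\le K(r\tau)^{-3/4}=o_P(\nu).$$
Also $\mathrm E^*|X_2|\le K/r$, so $|X_2|\le2K/r$ with conditional probability at least $1/2$. Since $\tau\to0$, these two events together imply $|X_1-X_2|\ge|X_1|/2$. For each fixed $\eta>0$, it follows that
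$$r\,\mathrm E^*\min\{(X_1-X_2)^2,\eta^2\nu^2\}\ge\frac1{8r}P_n(1_{\mathcal A}\hat\psi_j^2/\rho)\ge\nu^2/K,$$
where $K$ does not depend on $\eta$.

The concentration inequality of Esseen (1968) states that, for independent and identically distributed variables and $t>0$,
$$\sup_b\Pr\Big(\Big|\sum_{i=1}^rX_i-b\Big|\le t\Big)\le Ct\,\big[r\,\mathrm E\min\{(X_1-X_2)^2,t^2\}\big]^{-1/2}.$$
Apply it given the data, with $t=\eta\nu$. The conditional probability that $|G^*\hat\psi_j|\le\eta\nu$ is at most $K\eta$. Together with (5.11), this proves the theorem. □
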